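# A POINTWISE APPROACH TO THE PROX-REGULARITY OF SOLUTION SETS OF GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_1,F_2$ be multimappings between Hilbert spaces with uniformly prox-regular graphs, and let the solution set of $0\in F_1(x)+F_2(x)$ be nonempty and closed. Adly, Nacry and Thibault proved that this set is uniformly prox-regular under an openness condition, provided that $F_1\cap(-F_2)$ has a Lipschitz selection. We weaken the openness condition and replace the selection by two assumptions. The first bounds, at one fixed scale, the gaps between the values of $F_1\cap(-F_2)$. The second is pointwise: either a lower-limit estimate of these gaps at boundary points, or a uniform bound for the linearized equations. No continuous selection need exist. Our radius of prox-regularity is explicit. It is optimal under our assumptions on a range of parameters that covers every nontrivial case of the earlier theorem.

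**Mathematics Subject Classification.** 49J52, 49J53, 47J22, 52A30.

## 1. INTRODUCTION

### 1.1. Context of the paper

Sets of positive reach were introduced by Federer [11] as a common framework for convex bodies and smooth submanifolds. Their counterparts in Hilbert space are the $r$-prox-regular sets [19], that is, the closed sets onto which the metric projection is well defined and continuous at distance less than $r$. Sweeping processes are well posed on such sets [8], and the value of $r$ enters their stability estimates.

Intersections and linear images of prox-regular sets need not be prox-regular. Sufficient conditions go back to [11, Thm. 4.10] and Vial [21], and many more appear in [2, 6, 20]. More recently, Nacry, Nguyen and Venel [18] derived preservation results from metric subregularity, and Rmoutil and Zajíček [23] treated two sets whose union is prox-regular.

Intersection and projection both occur in the study of

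$$S:=\{x\in X: 0\in F_1(x)+F_2(x)\},\tag{1.1}$$

where $F_1,F_2:X\rightrightarrows Y$ act between Hilbert spaces. Throughout, we put

$$Z:=X\times Y,\quad C_1:=\operatorname{gph}F_1,\quad C_2:=\operatorname{gph}(-F_2),\quad \Sigma(x):=F_1(x)\cap(-F_2(x)).$$

Then $C:=C_1\cap C_2$ is the graph of $\Sigma$, and $S=\Pi(C)$, where $\Pi(x,y):=x$.

The closest earlier result is due to Adly, Nacry and Thibault [3, Thm. 6.5(B)]. They assume that both graphs are $r$-prox-regular, that $S$ is nonempty and closed, and that some reals $\alpha,\beta_0,s>0$ satisfy

$$\beta_0\mathbb U_{Z^2}\subset C_1\times C_2-\{(z,z):z\in B[\bar z,\alpha]\}\quad\text{for all }\bar z\in C,\tag{1.2}$$

$$\beta_0>\frac{3\alpha}{s}+\frac{(1+\sqrt2)^2}{2r}\Big(1+\frac1s\Big)\Big[4\alpha^2+\Big(\beta_0-\frac\alpha s\Big)^2\Big].\tag{1.3}$$

They also require a selection of $\Sigma$ on $S$ which is $L$-Lipschitz on pairs of points at distance less than $2\rho_0$. They conclude that $S$ is prox-regular with constant $\min\{\rho_0,\frac r{4s(1+L^2)}\}$.

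### 1.2. Contributions of the paper

We take $r<+\infty$, since otherwise $S$ is convex. In place of (1.2) we use only opposite translations:

**(O)** For all $\bar z\in C$ and $u\in Z$ with $\|u\|<\beta$, there is $z\in B[\bar z,\alpha]$ such that $z+u\in C_1$ and $z-u\in C_2$.

In place of (1.3) we require

$$\alpha^2+\beta^2<2r\beta,\tag{1.4}$$

and we set

$$R:=\beta\sqrt{\frac{r^2}{\alpha^2+\beta^2}-\frac14}-\frac\alpha2 .\tag{1.5}$$

Given a real $L\ge0$, write $K:=\sqrt{1+L^2}$ and $R_L:=R/K^2$. For $x,x'\in S$, put

$$g(x,x'):=\big(\|x-x'\|^2+\operatorname{gap}(\Sigma(x),\Sigma(x'))^2\big)^{1/2}.$$

The selection is replaced by a condition at one fixed scale $\rho$:

**(G)** $g(x,x')<2R/K$ for all $x,x'\in S$ with $\|x-x'\|<2\rho$,

together with either of two pointwise conditions:

**(P)** For every $x\in\operatorname{bdry}S$,
$$\liminf_{t\downarrow0}\frac1{2t}\sup\big\{\operatorname{gap}(\Sigma(x'),\Sigma(x'')):x',x''\in S\cap B[x,t]\big\}\le L.$$

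**(D)** For all $(x,y)\in C$ and $u\in X$, the set $DF_1(x,y)(u)\cap\big(-DF_2(x,-y)(u)\big)$ is either empty or contains a vector of norm at most $L\|u\|$.

Here $DF_i$ is the graphical derivative. Our main result, Theorem 6.3, contains the following statement.

> *Let the graphs be $r$-prox-regular, let $S$ be nonempty and closed, and let (O) and (1.4) hold. If (G) holds for some $\rho\in\,]0,R_L]$, and (P) or (D) holds, then $S$ is $\rho$-prox-regular.*

This improves [3, Thm. 6.5(B)] in three ways.

- **Selection.** The assumptions of [3] imply ours (Corollary 6.4), while ours can hold when $\Sigma$ has no continuous selection (Example 2.2). Condition (P) concerns only boundary points, and only one sequence of scales at each of them.
- **Radius.** Under the assumptions of [3], either $S=X$ or $R_L$ is more than six times $\frac r{4s(1+L^2)}$. Under our assumptions, $R_L$ is optimal whenever $\beta\le\alpha$ and $\alpha+R\le r/\sqrt2$ (Proposition 6.5). This range includes every case of [3] with $r<+\infty$ and $S\neq X$.
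- **Threshold.** For $\alpha<r/\sqrt2$, the lower bound on $\beta$ imposed by (1.4) cannot be relaxed.

Part (A) of [3, Thm. 6.5], on normal $\omega(\cdot)$-regularity in Banach spaces, is not considered here.

The proof in [3] carries a normal inequality along the selection. We instead project short curves of $C$ and study almost shortest curves of $S$. Several ingredients come from earlier work:

- Testing an openness condition against normals comes from [22, 3]. Deducing prox-regularity from a metric estimate is also a known device [3, 18].
- We use G. E. Ivanov's description of prox-regularity by lengths of curves [13]. Arc–chord conditions were studied in [4, 16], and the splitting of the reach into a local and a global part in [1, 15].
- The variational construction of almost geodesics goes back to Ekeland [10].
- Condition (D) is modelled on the Aubin criterion [5, 7], except that empty values are allowed. See [17] for criteria relative to a prescribed set.

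### 1.3. Organization of the paper

Section 2 gives an application to constrained dynamics, and Section 3 collects the known results that we use. Sections 4 and 5 deal with the intersection and the projection, respectively. The main theorem and its optimality are proved in Section 6. Section 7 contains a result on direct images and two counterexamples.

## 2. APPLICATION TO NONSMOOTH DYNAMICS

**Proposition 2.1.** *Let the assumptions of Theorem 6.3(B) or (C) hold, and let $\varphi:X\to X$ be Lipschitz. For each $x_0\in S$, the system*
$$-\dot x(t)\in\varphi(x(t))+N(S;x(t))\quad\text{a.e. }t\ge0,\qquad x(0)=x_0,$$
*has a unique locally absolutely continuous solution with values in $S$.*

*Proof.* The set $S$ is uniformly prox-regular by Theorem 6.3. For such a set and a Lipschitz perturbation, the system has a unique solution on each interval $[0,T]$ by [8]. These solutions agree on common intervals. $\square$

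In the next example, the constraint bears on a hidden variable that cannot be recovered continuously from the state.

**Example 2.2.** Let $f:\mathbb C^2\to\mathbb C\times\mathbb R$ be the Hopf mapping $f(y)=(2y_1\bar y_2,|y_1|^2-|y_2|^2)$. Let $B\subset\mathbb C^2\setminus\{0\}$ be nonempty, compact, uniformly prox-regular and invariant under $y\mapsto e^{it}y$. Take $F_1(x):=B\cap f^{-1}(x)$ and $F_2\equiv\mathbb C^2$, so that $S=f(B)$.

The nonempty values of $\Sigma$ are circles. The kernel $\mathbb R\,iy$ of $Df(y)$ lies in the convex cone $T(B;y)$, so this cone is stable under orthogonal projection onto $(iy)^\perp$. On that subspace, $\|Df(y)v\|=2\|y\|\|v\|$. Hence (D) holds with $L=1/(2d(0,B))$, and Theorem 6.3(C) applies (see Corollary 7.1).

If $B$ contains a sphere centered at $0$, then $\Sigma$ has no continuous selection, because the Hopf fibration has no section.

## 3. NOTATION AND PRELIMINARIES

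All Hilbert spaces are real, and products carry the Hilbert norm. Open and closed balls are written $B(x,t)$ and $B[x,t]$, and $\mathbb U$ is the open unit ball. We write $d_A(x)=d(x,A)$ for the distance to $A$, and $\operatorname{gap}(A,A'):=\inf\{\|a-a'\|:a\in A,\ a'\in A'\}$.

Let $A$ be nonempty and closed. Its Fréchet normal cone and Bouligand tangent cone at $a\in A$ are denoted by $N(A;a)$ and $T(A;a)$. For $v\in N(A;a)$ with $\|v\|\le1$ and any vector $\tau$,

$$t\langle v,\tau\rangle\le d_A(a+t\tau)+o(t)\quad\text{as }t\downarrow0.\tag{3.1}$$

The graphical derivative of $F$ is $DF(x,y)(u):=\{v:(u,v)\in T(\operatorname{gph}F;(x,y))\}$.

The following facts can be found in [19, 6] and [20, Chap. 15]. The set $A$ is $r$-prox-regular if and only if

$$\langle v,a'-a\rangle\le\frac{\|v\|}{2r}\|a'-a\|^2\quad\text{for all }a,a'\in A,\ v\in N(A;a).\tag{3.2}$$

In that case, $T(A;a)$ and $N(A;a)$ are mutually polar closed convex cones, $d_A(a+t\tau)=o(t)$ for each $\tau\in T(A;a)$, and

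$$d\big(a'-a,T(A;a)\big)\le\frac{\|a'-a\|^2}{2r}\quad\text{for all }a,a'\in A.\tag{3.3}$$

The length of a curve $\gamma$ is $\operatorname{len}\gamma$. We denote by $\ell_A(a,a')\in[0,+\infty]$ the infimum of the lengths of curves joining $a$ to $a'$ in $A$.

**Proposition 3.1** ([13, Thm. 1.14.2]; see also [14, Prop. 1.1]). *A nonempty closed subset $A$ of a Hilbert space is $r$-prox-regular if and only if any distinct $a,a'\in A$ with $\|a-a'\|<2r$ are joined in $A$ by a curve of length at most $2r\arcsin\frac{\|a-a'\|}{2r}$.*

We also use three classical facts.

- *Ekeland's principle* [9]. Let $f$ be real-valued, lower semicontinuous and bounded below on a complete metric space. Given $c>0$ and a point $e_0$, there is $e$ with $f(e)+c\,d(e,e_0)\le f(e_0)$ and $f(e)\le f(e')+c\,d(e',e)$ for all $e'$.
- *Schwarz's criterion.* A continuous real function $f$ on an open interval is convex if $\limsup_{\varepsilon\downarrow0}\varepsilon^{-2}\big(f(s+\varepsilon)+f(s-\varepsilon)-2f(s)\big)\ge0$ at every $s$.
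- A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative.

## 4. METRIC ESTIMATES *via* OPENNESS

In this section, $C_1,C_2$ are $r$-prox-regular and $C=C_1\cap C_2\ne\emptyset$. For a real $R\in\,]0,r]$, consider the error bound

**(E)** For all $\bar z\in C$ and $c\in\,]0,R/r[$, one has $c\,d_C(w)\le\max\{d_{C_1}(w),d_{C_2}(w)\}$ for all $w$ near $\bar z$.

**Proposition 4.1.** *Under (E), the set $C$ is $R$-prox-regular, and $T(C;z)=T(C_1;z)\cap T(C_2;z)$ for all $z\in C$.*

*Proof.* For $z\in C$ and $\tau\in Z$, condition (E) gives
$$\limsup_{t\downarrow0}\frac{d_C(z+t\tau)}t\le\frac rR\max_{i=1,2}d\big(\tau,T(C_i;z)\big).$$
This proves the nontrivial inclusion between the tangent cones. For $\tau=z'-z$ with $z'\in C$, the right side is at most $\|z'-z\|^2/(2R)$ by (3.3). Now (3.1) yields (3.2) for $C$ with constant $R$. $\square$

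**Proposition 4.2.** *If (O) and (1.4) hold, then the number $R$ in (1.5) lies in $]0,r[$ and satisfies (E).*

*Proof.* Let $\mu$ be the square root in (1.5). By (1.4), it is well defined and $\beta^2\mu^2>\alpha^2/4$, so $R>0$. With $b_0:=\alpha\mu+\beta/2$, direct computation gives

$$R^2+b_0^2=r^2=(R+\alpha)^2+(b_0-\beta)^2.\tag{4.1}$$

Hence the strictly decreasing function $\psi(c):=\beta\sqrt{1-c^2}-\alpha c$ on $[0,1]$ satisfies

$$\psi(R/r)=\frac{\alpha^2+\beta^2}{2r}.\tag{4.2}$$

Fix $\bar z\in C$ and $c\in\,]0,R/r[$. Let $z_i\in C_i\cap B(\bar z,\varepsilon)$, let $n_i\in N(C_i;z_i)$ be unit vectors, and put $c':=\|n_1+n_2\|/2$. For $0<t<\beta$, choose $u$ with $\|u\|=t$ and $\langle n_1-n_2,u\rangle=2t\sqrt{1-c'^2}$. Let $z=\bar z+p$ be given by (O). By (3.2),
$$\langle n_1,p+u\rangle\le\varepsilon+\frac{(\|p+u\|+\varepsilon)^2}{2r},\qquad \langle n_2,p-u\rangle\le\varepsilon+\frac{(\|p-u\|+\varepsilon)^2}{2r}.$$
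Add these inequalities, use the parallelogram law and $\|p\|\le\alpha$, and let $t\uparrow\beta$. This gives
$$\psi(c')\le\psi(R/r)+\varepsilon\Big(1+\frac{\alpha+\beta+\varepsilon}r\Big).$$
We can therefore fix $\varepsilon\in\,]0,r[$ such that $c'>c$ for all such $z_i,n_i$.

Put $\phi:=\max\{d_{C_1},d_{C_2}\}$ and let $(1+1/c)\|w-\bar z\|<\varepsilon/2$. Ekeland's principle gives $w'$ with
$$c\|w'-w\|\le\phi(w)\quad\text{and}\quad\phi(w')\le\phi(\cdot)+c\|\cdot-w'\|.$$
Since $\phi(w)\le\|w-\bar z\|$, we have $\|w'-\bar z\|<\varepsilon/2$. Thus the nearest point $z_i$ of $w'$ in $C_i$ lies in $B(\bar z,\varepsilon)$.

Suppose that $\phi(w')>0$. Call $i$ active if $d_{C_i}(w')=\phi(w')$, and for such $i$ put $n_i:=(w'-z_i)/\phi(w')$. Let $e:=n_i$ if only $i$ is active, and $e:=(n_1+n_2)/\|n_1+n_2\|$ otherwise. For active $i$ we have $\langle n_i,e\rangle>c$ and
$$d_{C_i}(w'-te)\le\|w'-te-z_i\|=\phi(w')-t\langle n_i,e\rangle+o(t).$$
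Thus $\phi(w'-te)<\phi(w')-ct$ for small $t>0$, a contradiction. So $w'\in C$, and $c\,d_C(w)\le\phi(w)$. $\square$

## 5. PROX-REGULARITY OF A PROJECTION *via* LENGTHS OF CURVES

For $R>0$ and $h\in[0,2R]$, put
$$\Phi(h):=\Big(2R\arcsin\frac h{2R}\Big)^2-h^2 .$$
The series $\arcsin^2t=t^2+t^4/3+\cdots$ has nonnegative coefficients. Hence $\Phi(h)/h^4$ is nondecreasing, and

$$\lim_{h\downarrow0}\frac{\Phi(h)}{h^4}=\frac1{12R^2},\qquad\Phi(h)\le\frac{(\pi^2-4)h^4}{16R^2}.\tag{5.1}$$

The first lemma rests on the fact that projection does not increase the difference between squared length and squared chord.

**Lemma 5.1.** *Let $C\subset Z$ be $R$-prox-regular, and let $z,z'\in C$ with $h:=\|z-z'\|<2R$.*

(a) *There is a Lipschitz curve $\gamma$ in $C$ from $z$ to $z'$ with $(\operatorname{len}\Pi\gamma)^2\le\|\Pi z-\Pi z'\|^2+\Phi(h)$.*

(b) *There is $m\in C$ with $\|m-\frac{z+z'}2\|\le\frac{h^2}{2R}$.*

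*Proof.* Assume $h>0$. Parametrize the curve of Proposition 3.1 on $[0,1]$ with constant speed $\lambda$, so that $\lambda^2-h^2\le\Phi(h)$. Then
$$(\operatorname{len}\Pi\gamma)^2-\|\Pi(z'-z)\|^2\le\int_0^1\|\Pi(\dot\gamma-(z'-z))\|^2\le\int_0^1\|\dot\gamma-(z'-z)\|^2=\lambda^2-h^2 .$$
This proves (a). For $m:=\gamma(1/2)$, the parallelogram law gives $4\|m-\frac{z+z'}2\|^2\le\lambda^2-h^2$, and (b) follows from (5.1). $\square$

The next lemma turns a pointwise arc–chord estimate into a global one with no loss in the constant. It needs neither compactness nor the existence of shortest curves.

**Lemma 5.2.** *Let $S\subset X$ be closed and let $k>0$. Put*
$$\Delta(x,t):=\sup\big\{\ell_S(x',x'')^2-\|x'-x''\|^2:x',x''\in S\cap B[x,t]\big\},$$
*and assume that*
$$\liminf_{t\downarrow0}\frac{\Delta(x,t)}{(2t)^4}\le\frac{k^2}{12}\quad\text{for every }x\in S.\tag{5.2}$$
*If $x_0,x_1\in S$ and $\ell:=\ell_S(x_0,x_1)<\pi/k$, then $\|x_1-x_0\|\ge\frac2k\sin\frac{k\ell}2$.*

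*Proof.* Assume $\ell>0$, and fix $\Lambda>\ell$ and $\delta>0$.

*Step 1: an almost minimizing curve.* Let $\mathcal K$ be the set of $\Lambda$-Lipschitz curves $[0,1]\to S$ from $x_0$ to $x_1$. It is nonempty. On $\mathcal K$, every $L^1$-Cauchy sequence converges uniformly, so $\mathcal K$ is complete for the $L^1$ distance. The energy $\mathcal E(\xi):=\int_0^1\|\dot\xi\|^2$ is lower semicontinuous on $\mathcal K$. Ekeland's principle gives $\xi\in\mathcal K$ with

$$\mathcal E(\xi)\le\mathcal E(\zeta)+\delta\int_0^1\|\xi-\zeta\|\quad\text{for all }\zeta\in\mathcal K.\tag{5.3}$$

*Step 2: local comparison.* Let $I=[s-\varepsilon,s+\varepsilon]\subset[0,1]$. For a Lipschitz curve $\zeta$ on $I$ with mean velocity $\bar v$, define $V_I(\zeta)\ge0$ by
$$V_I(\zeta)^2:=2\varepsilon\int_I\|\dot\zeta-\bar v\|^2=2\varepsilon\int_I\|\dot\zeta\|^2-\|\zeta(s+\varepsilon)-\zeta(s-\varepsilon)\|^2 .$$
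The difference between $\zeta$ and its affine interpolant $\zeta^{\rm aff}$ vanishes at both ends of $I$. Hence

$$\max_I\|\zeta-\zeta^{\rm aff}\|\le\frac12\int_I\|\dot\zeta-\bar v\|\le\frac12V_I(\zeta).\tag{5.4}$$

Let $\zeta:I\to S$ have constant speed and the same endpoints as $\xi|_I$. If $V_I(\zeta)<V_I(\xi)$, then the speed of $\zeta$ is less than $\Lambda$. Replacing $\xi|_I$ by $\zeta$ then produces an element of $\mathcal K$, and (5.3) and (5.4) give
$$V_I(\xi)^2-V_I(\zeta)^2\le2\delta\varepsilon^2\big(V_I(\xi)+V_I(\zeta)\big).$$
So $V_I(\xi)\le V_I(\zeta)+2\delta\varepsilon^2$ in all cases.

Now $V_I(\zeta)^2$ is the squared length of $\zeta$ minus its squared chord, and the endpoints of $\zeta$ lie in $B[\xi(s),\Lambda\varepsilon]$. Taking the infimum over $\zeta$ yields
$$V_I(\xi)\le\Delta(\xi(s),\Lambda\varepsilon)^{1/2}+2\delta\varepsilon^2 .$$
With $A:=k\Lambda^2+\sqrt3\,\delta$, assumption (5.2) therefore gives

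$$\liminf_{\varepsilon\downarrow0}\frac{V_{[s-\varepsilon,s+\varepsilon]}(\xi)}{(2\varepsilon)^2}\le\frac A{\sqrt{12}}\quad\text{for every }s\in\,]0,1[.\tag{5.5}$$

*Step 3: regularity.* By (5.4), $\|\xi(s+\varepsilon)+\xi(s-\varepsilon)-2\xi(s)\|\le V_I(\xi)$. By (5.5) and Schwarz's criterion, the functions $s\mapsto As^2\pm\langle e,\xi(s)\rangle$ are convex for every unit vector $e$. Thus $\langle e,\xi\rangle$ has a $2A$-Lipschitz derivative. Since $e$ is arbitrary, $\dot\xi$ agrees almost everywhere with a Lipschitz mapping, and $\xi$ is of class $C^{1,1}$.

At any $s$ where $\dot\xi$ is differentiable, the first expression for $V_I$ gives
$$\lim_{\varepsilon\downarrow0}\frac{V_I(\xi)}{(2\varepsilon)^2}=\frac{\|\ddot\xi(s)\|}{\sqrt{12}}.$$
A second use of (5.5) shows that $\|\ddot\xi\|\le A$ almost everywhere.

*Step 4: the chord.* The function $\Lambda-\|\dot\xi\|$ is nonnegative and $A$-Lipschitz, and its integral is at most $\Lambda-\ell$. Consequently, as $\Lambda\downarrow\ell$ and $\delta\downarrow0$,
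$$\mu:=\min\|\dot\xi\|\to\ell\quad\text{and}\quad\omega:=A/\mu\to k\ell<\pi .$$
The unit tangent $\dot\xi/\|\dot\xi\|$ has speed at most $\omega$, so the angle between $\dot\xi(s)$ and $\dot\xi(1/2)$ is at most $\omega|s-1/2|$. Once $\omega<\pi$, projecting onto the direction of $\dot\xi(1/2)$ gives
$$\|x_1-x_0\|\ge\mu\int_0^1\cos\big(\omega(s-\tfrac12)\big)\,ds=\frac{2\mu}\omega\sin\frac\omega2 .$$
It remains to pass to the limit. $\square$

**Theorem 5.3.** *Let $\Sigma:X\rightrightarrows Y$ have an $R$-prox-regular graph and a closed domain $S$. Assume (P), and let $0<\rho\le R_L$. Then $S$ is $\rho$-prox-regular if and only if*

$$\ell_S(x,x')<\pi R_L\quad\text{for all }x,x'\in S\text{ with }\|x-x'\|<2\rho.\tag{5.6}$$

*Moreover, (G) implies (5.6).*

*Proof.* Lemma 5.1(a) and the continuity of $\Phi$ give

$$\ell_S(x,x')^2\le\|x-x'\|^2+\Phi(g(x,x'))\quad\text{whenever }g(x,x')<2R.\tag{5.7}$$

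Under (G), for $\|x-x'\|<2\rho$, it follows from (5.1) that
$$\ell_S(x,x')^2<4R_L^2+(\pi^2-4)\frac{R^2}{K^4}=\pi^2R_L^2 .$$
So (G) implies (5.6). The necessity of (5.6) follows from Proposition 3.1.

For sufficiency, we check (5.2) with $k:=1/R_L$. At an interior point $x$ of $S$, one has $\Delta(x,t)=0$ for small $t$. At a boundary point, (P) gives $t_j\downarrow0$ such that $g(x',x'')\le2t_j(K+o(1))$ uniformly for $x',x''\in S\cap B[x,t_j]$. By (5.7) and (5.1),
$$\Delta(x,t_j)\le(2t_j)^4\Big(\frac{K^4}{12R^2}+o(1)\Big),$$
which is (5.2).

Now assume (5.6). Let $0<\rho'<\rho$, and let $x,x'\in S$ with $0<\|x-x'\|<2\rho'$. Lemma 5.2 yields
$$\ell_S(x,x')\le2R_L\arcsin\frac{\|x-x'\|}{2R_L}<2\rho'\arcsin\frac{\|x-x'\|}{2\rho'}.$$
By Proposition 3.1, $S$ is $\rho'$-prox-regular. Let $\rho'\uparrow\rho$ in (3.2). $\square$

## 6. PROX-REGULARITY OF THE SOLUTION SET OF A GENERALIZED EQUATION

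To use (D), we need two lemmas. In both, $C=\operatorname{gph}\Sigma$ is $R$-prox-regular and satisfies

$$\forall z\in C,\ \ \forall u\in\Pi\,T(C;z),\ \ \exists v\in Y:\quad(u,v)\in T(C;z),\ \ \|v\|\le L\|u\|.\tag{6.1}$$

The cone $\Pi\,T(C;z)$ may be smaller than $X$, so the usual descent argument leaves a quadratic error. We remove it by repeated halving, in the spirit of the sewing lemma [12].

**Lemma 6.1.** *For each $L'>L$ there is $h_0>0$ with the following property. If $z=(x,y)$ and $z'=(x',y')$ lie in $C$ and $\|z-z'\|\le h_0$, then some $y''\in\Sigma(x')$ satisfies $\|y''-y\|\le L'\|x'-x\|$.*

*Proof.* Choose $M$ with $K<M<\sqrt{1+L'^2}$, and set
$$\nu:=\sqrt{1-K^2/M^2},\quad a:=\frac1{2\nu R},\quad h_1:=\frac1{36Ma},\quad\|z\|_M:=\|z\|+M\|\Pi z\|.$$

*Step 1: descent.* Let $z,z'\in C$ with $\|z-z'\|_M\le h$. We claim that some $w_0\in C$ satisfies

$$\|w_0-z\|+M\|\Pi w_0-x'\|\le M\|x-x'\|,\qquad\|w_0-z'\|_M\le h,\qquad\|\Pi w_0-x'\|\le ah^2.\tag{6.2}$$

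Apply Ekeland's principle on $C$ to $M\|\Pi(\cdot)-x'\|$, with $c=1$ and starting point $z$. This gives $w_0$ satisfying the first inequality, and the second follows from it.

Suppose that $p:=x'-\Pi w_0\neq0$. The minimality of $w_0$ gives $M\langle p,\Pi\tau\rangle\le\|p\|\|\tau\|$ for all $\tau\in T(C;w_0)$. By (6.1), every $u\in\Pi\,T(C;w_0)$ then satisfies $\langle p,u\rangle\le\frac KM\|p\|\|u\|$, and hence $\|p-u\|\ge\nu\|p\|$. On the other hand, (3.3) gives $d(p,\Pi\,T(C;w_0))\le h^2/(2R)$. Thus $\|p\|\le ah^2$.

*Step 2: halving.* Let $H(\theta)$ be the following assertion: for all $h\le h_1$ and $z,z'\in C$ with $\|z-z'\|_M\le h$, there is $w\in C$ with
$$\|\Pi w-x'\|\le\theta h^2,\qquad\|w-z\|\le M\big(\|x-x'\|+\theta h^2\big).$$
Step 1 proves $H(a)$. We show that $H(\theta)$ implies $H(8\theta/9)$ when $0<\theta\le a$.

Take $h,z,z'$ as above and $w_0$ as in (6.2). Put $\delta:=\theta(2h/3)^2\le ah^2/2$. Lemma 5.1(b) gives $m\in C$ within $ah^2$ of $(w_0+z')/2$. Then
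$$\|m-z'\|_M\le\frac h2+2Mah^2\le\frac{2h}3,\qquad\|\Pi m-x'\|\le\frac32ah^2 .$$
Applying $H(\theta)$ to $(m,z')$, we obtain $m'\in C$ with $\|\Pi m'-x'\|\le\delta$ and $\|m'-m\|\le2Mah^2$. Consequently,
$$\|w_0-m'\|_M\le\Big(\frac h2+ah^2+2Mah^2\Big)+M(ah^2+\delta)\le\frac h2+5Mah^2\le\frac{2h}3 .$$
Applying $H(\theta)$ to $(w_0,m')$, we obtain $w\in C$ with $\|\Pi w-\Pi m'\|\le\delta$ and $\|w-w_0\|\le M(\|\Pi w_0-x'\|+2\delta)$. Together with (6.2), this gives
$$\|\Pi w-x'\|\le2\delta,\qquad\|w-z\|\le M(\|x-x'\|+2\delta).$$
Since $2\delta=\frac89\theta h^2$, the implication is proved. So $H(\theta)$ holds for all $\theta>0$.

*Step 3: the limit.* Put $h_0:=h_1/(2+2M)$ and let $\|z-z'\|\le h_0$, so that $\|z-z'\|_M\le h_1/2$. We may assume $x\ne x'$. Let $0<\delta\le h_1/(8M)$ and $\delta_j:=2^{-j}\delta$. Starting from $z_0:=z$, Step 2 gives points $z_{j+1}\in C$ with
$$\|\Pi z_{j+1}-x'\|\le\delta_j,\qquad\|z_{j+1}-z_j\|\le M(\|\Pi z_j-x'\|+\delta_j).$$
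The induction is legitimate, because $\|z_{j+1}-z'\|_M\le\|z_j-z'\|_M+2M\delta_j$ keeps these norms at most $h_1$.

The sequence converges to a point $(x',y'')\in C$ at distance at most $M\|x-x'\|+4M\delta$ from $z$. For small $\delta$, this is at most $\sqrt{1+L'^2}\,\|x-x'\|$, as required. $\square$

**Lemma 6.2.** (a) *If $\gamma$ is a Lipschitz curve in $C$ from $(x,y)$ to $(x',y')$, then $d(y,\Sigma(x'))\le L\operatorname{len}\Pi\gamma$.*

(b) *If $C$ is compact and the values of $\Sigma$ are connected, then $g(x,x')\to0$ uniformly as $\|x-x'\|\to0$ with $x,x'\in\Pi(C)$.*

*Proof.* Fix $L'>L$, and take $h_0$ from Lemma 6.1. Choose $\eta>0$ with $2\eta\le h_0$ and $4(1+L')\eta\le R$. Write $p\sim q$ if $p$ and $q$ are joined by a finite chain of points of $C$, all with the same image under $\Pi$, whose steps have length at most $\eta$.

*Claim 1. If $p,q\in C$, $\Pi p=\Pi q$ and $\|p-q\|\le5\eta/4$, then $p\sim q$.*

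Lemma 5.1(b) gives $m\in C$ within $\eta^2/R$ of $(p+q)/2$. Lemma 6.1, applied to $(m,p)$, gives $m'\in C$ with $\Pi m'=\Pi p$ and
$$\Big\|m'-\frac{p+q}2\Big\|\le(1+L')\frac{\eta^2}R\le\frac\eta4.$$
Thus $p,m',q$ is an admissible chain.

*Claim 2. Let $z_1,z_2\in C$ with $\|z_1-z_2\|\le\frac\eta{8(1+L')}$, and put $x_i:=\Pi z_i$. If $(x_1,y_1)\sim z_1$, then there is $(x_2,y_2)\sim z_2$ with $\|y_2-y_1\|\le L'\|x_2-x_1\|$.*

Let $z_1=p_0,\dots,p_n=(x_1,y_1)$ be an admissible chain with $n\ge1$, and put $q_0:=z_2$. Suppose that $q_j\in C$ satisfies $\Pi q_j=x_2$ and $\|q_j-p_j\|\le\eta/8$. Lemma 6.1, applied to $(p_{j+1},q_j)$, gives $q_{j+1}\in C$ with $\Pi q_{j+1}=x_2$, whose $Y$-component is within $L'\|x_2-x_1\|$ of that of $p_{j+1}$. Hence $\|q_{j+1}-p_{j+1}\|\le\eta/8$ and $\|q_{j+1}-q_j\|\le5\eta/4$. By Claim 1, $q_{j+1}\sim q_j$. The point $q_n$ proves the claim.

For (a), apply Claim 2 successively along a fine partition of $\gamma$, starting from $(x,y)$. This gives $d(y,\Sigma(x'))\le L'\operatorname{len}\Pi\gamma$. Let $L'\downarrow L$.

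If (b) fails, there are $x_n,x_n'$ with $\|x_n-x_n'\|\to0$ and $\inf_n g(x_n,x_n')>0$. Choose $z_n,z_n'\in C$ above these points. Along a subsequence, $z_n\to z$ and $z_n'\to z'$ with $\Pi z=\Pi z'$. Connectedness gives $z\sim z'$. Claim 2, with $z_1=z'$ and $z_2=z_n'$, gives $w_n\in C$ with $\Pi w_n=x_n'$ and $w_n\to z$. Then $g(x_n,x_n')\le\|z_n-w_n\|\to0$, a contradiction. $\square$

We can now prove the main result.

**Theorem 6.3.** *Let $X,Y$ be Hilbert spaces, and let $F_1,F_2:X\rightrightarrows Y$ have $r$-prox-regular graphs, with $0<r<+\infty$. Assume that the set $S$ in (1.1) is nonempty and closed. Assume also that (E) holds for some $R\in\,]0,r]$; this is the case, with $R$ given by (1.5), under (O) and (1.4). Let $L\ge0$ and*
$$0<\rho\le R_L=\frac R{1+L^2}.$$

(A) *Under (P), the set $S$ is $\rho$-prox-regular if and only if any two of its points at distance less than $2\rho$ are joined in $S$ by a curve of length less than $\pi R_L$.*

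(B) *Under (G) and either (P) or (D), the set $S$ is $\rho$-prox-regular.*

(C) *Under (D), if $\Sigma$ has compact graph and connected values, then $S$ is $\rho'$-prox-regular for some $\rho'>0$.*

*Proof.* The assertion about (O) is Proposition 4.2. By Proposition 4.1, $C$ is $R$-prox-regular. Theorem 5.3 then gives (A), and also (B) under (P).

Assume (D) and (G). We show that (P) holds. By the tangent cone formula of Proposition 4.1, (D) is exactly (6.1). Let $x,x'\in S$ with $\|x-x'\|<2\rho$, and write $g:=g(x,x')<2R/K$. Apply Lemmas 5.1(a) and 6.2(a) to points of $C$ above $x$ and $x'$ whose distance tends to $g$. This gives

$$\operatorname{gap}(\Sigma(x),\Sigma(x'))^2\le L^2\big(\|x-x'\|^2+\Phi(g)\big).\tag{6.3}$$

Since $\Phi(h)/h^2$ is nondecreasing, we have $L^2\Phi(g)\le\theta g^2$, where
$$\theta:=L^2\big(K^2\arcsin^2(1/K)-1\big).$$
Here $\theta<1$. This is clear for $L=0$, and for $L>0$ it follows from $\arcsin(1/K)=\arctan(1/L)<1/L$.

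Now (6.3) yields $(1-\theta)g^2\le K^2\|x-x'\|^2$. Substituting this into (6.3) and using (5.1), we get
$$\operatorname{gap}(\Sigma(x),\Sigma(x'))^2\le L^2\|x-x'\|^2+O(\|x-x'\|^4),$$
with a constant depending only on $L$ and $R$. This implies (P) and completes the proof of (B).

In case (C), Lemma 6.2(b) shows that (G) holds at some scale $\rho'\in\,]0,R_L]$, so (B) applies. $\square$

**Corollary 6.4.** *Let the assumptions of [3, Thm. 6.5(B)], recalled in Section 1.1, hold with $r<+\infty$. Put $\beta:=\beta_0/\sqrt2$. Then (O) and (1.4) hold, and $S$ is $\min\{\rho_0,R_L\}$-prox-regular, with $R$ given by (1.5). If $S\neq X$, then also*
$$R_L>6\cdot\frac r{4s(1+L^2)},\qquad\beta\le\alpha,\qquad\alpha+R<\frac r{\sqrt2}.$$

*Proof.* Applying (1.2) to $(u,-u)$ gives (O). By (1.3), $\beta_0-\alpha/s>2\beta_0/3$, and therefore

$$\beta_0>\frac{3\alpha}s+\frac{10\alpha^2+\beta_0^2}r.\tag{6.4}$$

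This implies (1.4) and $\beta_0<r$. The selection gives (P). With $\rho:=\min\{\rho_0,R_L\}$, it also gives $g(x,x')\le K\|x-x'\|<2R/K$ for $\|x-x'\|<2\rho$. So Theorem 6.3(B) applies.

Suppose first that $\beta_0>\alpha$, and pick $t\in\,]\alpha,\beta_0[$. If $n$ were a unit normal to $C_i$ at some $\bar z\in C$, then by (1.2) the set $C_i$ would meet
$$B[\bar z+tn,\alpha]\subset B(\bar z+rn,r),$$
contrary to (3.2). By Proposition 4.1, $T(C;\bar z)=Z$ at every $\bar z\in C$. A prox-regular set other than $Z$ has a nonzero normal at some point. Hence $C=Z$ and $S=X$.

Suppose now that $\beta_0\le\alpha$. Then (6.4) gives $s>3$ and $\alpha<r/10$. For $c:=3/(2s)<1/2$, we obtain from (6.4) and (4.2) that
$$\psi(c)\ge\frac{\beta_0}2-\alpha c>\frac{5\alpha^2}r>\psi(R/r).$$
Thus $R>3r/(2s)$. Finally, $\beta^2\le\alpha^2/2$ gives $R+\alpha\le r/\sqrt3+\alpha/2<r/\sqrt2$. $\square$

The radius $R_L$ cannot be increased, even when $\Sigma$ is the restriction of a linear mapping. In that situation (P), (D) and (G) all hold with $\rho=R_L$, where $L$ is the norm of the mapping.

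**Proposition 6.5.** *Let $r,\alpha,\beta>0$ and $L\ge0$.*

(a) *Assume (1.4), $\beta\le\alpha$ and $\alpha+R\le r/\sqrt2$. There are $F_1,F_2:\mathbb R^3\rightrightarrows\mathbb R$ with $r$-prox-regular graphs satisfying (O), such that $S$ is nonempty and closed, $\Sigma$ is the restriction to $S$ of a linear form of norm $L$, and $S$ is not $\rho$-prox-regular for any $\rho>R_L$.*

(b) *If $\alpha<r/\sqrt2$ and $\beta\le r-\sqrt{r^2-\alpha^2}$, then for every $\rho>0$ there are such multimappings for which $S$ is not $\rho$-prox-regular.*

*Proof.* (a) Let $W:=\{(x,Lx_3):x\in\mathbb R^3\}$. Let $c_0:=(b_0,0,0,0)\in W$, with $b_0$ as in (4.1). Since $b_0>r/\sqrt2>\beta$, identity (4.1) gives $b_0-\beta\ge r/\sqrt2$. Define $F_1,F_2$ through the $r$-prox-regular sets
$$C_1:=\{w\in W:\|w-c_0\|\ge r\},\qquad C_2:=\{w\in W:\|w+c_0\|\ge r\}+W^\perp .$$
Then $\Sigma(x)=\{Lx_3\}$ on
$$S=\{x:(x_1\pm b_0)^2+x_2^2+K^2x_3^2\ge r^2\text{ for both signs}\}.$$

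Every $x\in S$ satisfies $x_1^2+x_2^2+K^2x_3^2\ge R^2$. So $v:=(0,-1,0)$ is normal to $S$ at $\bar x:=(0,R,0)$. The points $x(t):=(0,R\cos t,\frac RK\sin t)$ lie in $S$, and
$$\frac{\langle v,x(t)-\bar x\rangle}{\|x(t)-\bar x\|^2}\to\frac{K^2}{2R}\quad\text{as }t\to0.$$
By (3.2), $S$ is not $\rho$-prox-regular for $\rho>R_L$.

It remains to verify (O). For $c\in W$, put $\Omega(c):=W\setminus(B(c,r)\cup B(-c,r))$, so that $C=\Omega(c_0)$. We claim that, for $u\in W$ with $\|u\|\le\beta$,

$$d\big(w,\Omega(c_0-u)\big)^2\le\|u\|^2+\alpha^2-\beta^2\quad\text{for all }w\in C.\tag{6.5}$$

This implies (O). Indeed, given $\bar z\in C$ and $u+u^\perp\in W\oplus W^\perp$ of norm less than $\beta$, take a nearest point $q$ of $\bar z$ in $\Omega(c_0-u)$ and put $z:=q-u^\perp$.

To prove (6.5), we work in $W$. Put $c:=c_0-u$ and $b:=\|c\|\ge b_0-\beta$. Let $w$ maximize $d(\cdot,\Omega(c))$ on $C$, with maximum $\delta$. Since $\alpha\ge\beta$, we may assume $\delta>\|u\|$.

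The ball $B(w,\delta)$ lies in $B(c,r)\cup B(-c,r)$. It lies in neither ball alone, since otherwise $\|w\mp c_0\|\le r-\delta+\|u\|<r$. Hence $b<r$. Also, every nearest point $q$ of $w$ in $\Omega(c)$ lies on both spheres, since otherwise $B(w,\delta)$ would be internally tangent to one ball and contained in it. Thus $q$ lies on the circle
$$\Gamma:=\{q:q\perp c,\ \|q\|=R_1\},\qquad R_1:=\sqrt{r^2-b^2}.$$
The same reasoning applies to points of $C$ near $w$, so $w$ is a local maximizer of $d_\Gamma$ on $C$.

The point $w$ is not of the form $tc$. For $|t|\le1$, such a point lies in $B(c_0,r)\cup B(-c_0,r)$. For $|t|>1$, its distance to $\Gamma$ exceeds $r$, whereas its distance to $\Omega(c)$ is less than $r$. So $d_\Gamma$ is differentiable at $w$. The active constraints have independent gradients, and the multiplier rule gives
$$q-w=\lambda_1(w-c_0)+\lambda_2(w+c_0),\qquad\lambda_1,\lambda_2\ge0,$$
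with zero multipliers for inactive constraints.

If $\lambda_2=0$, then $\|q-c_0\|=r+\delta>r+\|u\|$, contradicting $\|q-c\|=r$. The case $\lambda_1=0$ is symmetric. Hence both constraints are active, so $w\perp c_0$ and $\|w\|=R$. Moreover $\langle q,w\rangle>R^2$, which gives $R_1>R$ and $b<b_0$.

Let $\vartheta$ be the angle between $c$ and $c_0$. The projection of $w$ onto $c^\perp$ has norm at least $R\cos\vartheta$. Therefore
$$\delta^2\le R^2+R_1^2-2RR_1\cos\vartheta,\qquad\|u\|^2=b_0^2+b^2-2b_0b\cos\vartheta .$$
Since $RR_1\le r^2/2\le b_0b$, we obtain
$$\delta^2-\|u\|^2\le(R_1-R)^2-(b_0-b)^2 .$$
On $[b_0-\beta,b_0]$ we have $dR_1/db\le-1$. So both factors $R_1-R\pm(b_0-b)$ are nonnegative and nonincreasing in $b$. Their product is largest at $b=b_0-\beta$, where it equals $\alpha^2-\beta^2$ by (4.1). This proves (6.5).

(b) Let $\beta'\downarrow r-\sqrt{r^2-\alpha^2}$. The corresponding number (1.5) tends to $0$, and the assumptions of (a) eventually hold for $(r,\alpha,\beta')$. Condition (O) for $\beta'$ implies (O) for $\beta$. $\square$

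## 7. PRESERVATION OF PROX-REGULARITY UNDER DIRECT IMAGES

The result on direct images in [3, Prop. 7.11] requires a Lipschitz right inverse and an openness condition. The next statement needs neither. It can be read as a constant rank theorem for prox-regular sets.

**Corollary 7.1.** *Let $B\subset Y$ be $r$-prox-regular, with $r<+\infty$. Let $f:Y\to X$ have a $\lambda_2$-Lipschitz derivative, with $\|Df\|\le\lambda_1$ on $B$. Assume that, for every $y\in B$, each $u\in Df(y)T(B;y)$ can be written $u=Df(y)v$ with $v\in T(B;y)$ and $\|v\|\le L\|u\|$. Put*
$$R:=\Big(\lambda_2+\frac{\sqrt{1+\lambda_1^2}}r\Big)^{-1},\qquad\Sigma(x):=B\cap f^{-1}(x).$$

(a) *If $f(B)$ is closed and (G) holds with $0<\rho\le R_L$, then $f(B)$ is $\rho$-prox-regular.*

(b) *If $B$ is compact and the sets $\Sigma(x)$ are connected, then $f(B)$ is uniformly prox-regular.*

*Proof.* The set $C=\operatorname{gph}\Sigma$ is closed. Its tangent cone at $z=(f(y),y)$ is $\{(Df(y)v,v):v\in T(B;y)\}$. Given $z'=(f(y'),y')\in C$, choose $v\in T(B;y)$ within $\|y'-y\|^2/(2r)$ of $y'-y$. Taylor's formula gives
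$$\|z'-z-(Df(y)v,v)\|\le\frac{\|y'-y\|^2}{2R}.$$
Fréchet normals are nonpositive on tangent vectors, so $C$ is $R$-prox-regular by (3.2). Apply Theorem 6.3 to $F_1:=\Sigma$ and $F_2\equiv Y$, with $R$ in place of $r$. Here (E) is trivial, and (D) is the assumption on $Df$. $\square$

We end by showing that a pointwise condition and a global condition are both needed in Theorem 6.3(B). In both examples, $F_2\equiv\mathbb R$ and $R=r$.

**Example 7.2.** Let $F_1(x):=\{y\in[-\varepsilon,\varepsilon]:x_1y\le x_2\}$ for $x\in\mathbb R^2$. A normal to the graph at $z=(x,y)$ has the form $n=\lambda(y,-1,x_1)+n'$, where $n'$ is normal to the slab $|y|\le\varepsilon$ and $0\le\lambda\le\|n\|$. Expanding $x_1y-x_2$ gives $\langle n,z'-z\rangle\le\lambda\|z'-z\|^2/2$ for $z'$ in the graph, which is therefore $1$-prox-regular.

All gaps are at most $2\varepsilon$. So, for any $L>0$, condition (G) holds with $\rho=R_L$ once $\varepsilon\le LR_L$. Yet $S=\{x:x_2\ge-\varepsilon|x_1|\}$ is not prox-regular at $0$.

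Moreover, for each fixed $x\in S$, one has $\operatorname{gap}(\Sigma(x),\Sigma(x'))=0$ for all $x'\in S$ near $x$. Thus both points must be allowed to move in (P).

**Example 7.3.** Let $L\ge\sqrt3$, and let $\operatorname{gph}F_1\subset\mathbb R^2\times\mathbb R$ be the helix
$$\{R_L(\cos t,\sin t,Lt):0\le t\le2\pi-\varepsilon\}.$$
It has curvature $1/R$ and length less than $2\pi R/K\le\pi R$. By the chord estimate in Step 4 of Lemma 5.2 and by Proposition 3.1, it is $R$-prox-regular. Conditions (P) and (D) hold, and $g<2\pi R/K$ on $S\times S$.

However, $S$ is a circular arc whose endpoints merge as $\varepsilon\downarrow0$. For any given $\rho>0$, it fails to be $\rho$-prox-regular when $\varepsilon$ is small. Hence the factor $2$ in the bound $2R/K$ of (G) cannot be replaced by $2\pi$.

## 8. CONCLUDING REMARKS

For prox-regular graphs satisfying an error bound and a closed solution set, the Lipschitz selection of [3] plays two separate roles. It bounds the curvature of $S$, and it prevents distant parts of $S$ from approaching each other. Condition (P) is enough for the first role and (G) for the second. In the presence of (G), condition (P) follows from the derivative condition (D).

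Two quantitative questions are not settled here. One is the best constant in (G), which for $L\ge\sqrt3$ lies between $2$ and $2\pi$. The other is the best radius outside the range of Proposition 6.5, or under the stronger openness condition (1.2).

## REFERENCES

[1] E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman, Estimating the reach of a manifold. *Electron. J. Stat.* **13** (2019) 1359–1399.

[2] S. Adly, F. Nacry and L. Thibault, Preservation of prox-regularity of sets with applications to constrained optimization. *SIAM J. Optim.* **26** (2016) 448–473.

[3] S. Adly, F. Nacry and L. Thibault, Prox-regularity approach to generalized equations and image projection. *ESAIM: COCV* **24** (2018) 677–708.

[4] S.B. Alexander and R.L. Bishop, Gauss equation and injectivity radii for subspaces in spaces of curvature bounded above. *Geom. Dedicata* **117** (2006) 65–84.

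[5] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser, Boston (1990).

[6] G. Colombo and L. Thibault, Prox-regular sets and applications, in *Handbook of Nonconvex Analysis and Applications*. Int. Press, Somerville (2010) 99–182.

[7] A.L. Dontchev, M. Quincampoix and N. Zlateva, Aubin criterion for metric regularity. *J. Convex Anal.* **13** (2006) 281–297.

[8] J.F. Edmond and L. Thibault, Relaxation of an optimal control problem involving a perturbed sweeping process. *Math. Program.* **104** (2005) 347–373.

[9] I. Ekeland, On the variational principle. *J. Math. Anal. Appl.* **47** (1974) 324–353.

[10] I. Ekeland, The Hopf–Rinow theorem in infinite dimension. *J. Differential Geom.* **13** (1978) 287–301.

[11] H. Federer, Curvature measures. *Trans. Amer. Math. Soc.* **93** (1959) 418–491.

[12] D. Feyel and A. de La Pradelle, Curvilinear integrals along enriched paths. *Electron. J. Probab.* **11** (2006) 860–892.

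[13] G.E. Ivanov, *Weakly Convex Sets and Functions: Theory and Applications* (in Russian). Fizmatlit, Moscow (2006).

[14] G. Ivanov and M. Lopushanski, Rectifiable curves in proximally smooth sets. arXiv:2012.10691.

[15] A. Lieutier and M. Wintraecken, Manifolds of positive reach, differentiability, tangent variation, and attaining the reach. arXiv:2412.04906.

[16] A. Lytchak, Almost convex subsets. *Geom. Dedicata* **115** (2005) 201–218.

[17] K.W. Meng, M.H. Li, W.F. Yao and X.Q. Yang, Lipschitz-like property relative to a set and the generalized Mordukhovich criterion. *Math. Program.* **189** (2021) 455–489.

[18] F. Nacry, V.A.T. Nguyen and J. Venel, Metric subregularity and $\omega(\cdot)$-normal regularity properties. *J. Optim. Theory Appl.* (2024).

[19] R.A. Poliquin, R.T. Rockafellar and L. Thibault, Local differentiability of distance functions. *Trans. Amer. Math. Soc.* **352** (2000) 5231–5249.

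[20] L. Thibault, *Unilateral Variational Analysis in Banach Spaces, Part II: Special Classes of Functions and Sets*. World Scientific, Singapore (2023).

[21] J.-P. Vial, Strong and weak convexity of sets and functions. *Math. Oper. Res.* **8** (1983) 231–259.

[22] X.Y. Zheng and K.F. Ng, Metric subregularity for proximal generalized equations in Hilbert spaces. *Nonlinear Anal.* **75** (2012) 1686–1699.

[23] M. Rmoutil and L. Zajíček, Some remarks on prox-regular sets in Hilbert spaces. arXiv:2612.16616.
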